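# The Degree Gap of the Cut Relaxation for Bounded Degree Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the additive degree violation of three for the minimum bounded degree Steiner forest problem can be reduced, when the cost is at most twice the value of the cut relaxation. For every integer $b\ge1$ we construct an instance in which degree $b+2$ is unavoidable, although the degree bounds are only slightly above $b-\frac12$. We then prove that degree $\lceil b_v\rceil+2$ is always achievable. So for integer bounds the gap is exactly two. The proof gives a $(2,b_v+2)$-approximation algorithm running in time $n^{O(\log n)}$. For Steiner networks, we show that the relaxation can force a violation of $r_{\max}$.

**Keywords** Integrality Gap · Network Design · Bounded Degree Steiner Forest

## 1 Introduction

An instance of the *minimum bounded degree Steiner forest* problem consists of an $n$-vertex graph $G=(V,E)$, edge costs $c_e\ge0$, degree bounds $b_v$, and a set of vertex pairs. A *Steiner forest* is a forest in which every pair is connected. We look for a cheapest one that respects the degree bounds, and write opt for its cost. In the more general *Steiner network* problem, each pair asks for a number of edge-disjoint paths, the largest number being $r_{\max}$. An $(\alpha,f(b_v))$-approximation has cost at most $\alpha\cdot\mathrm{opt}$ and degree at most $f(b_v)$ at each $v$.

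For integer bounds, Lau and Zhou [15] gave a $(2,\min\{b_v+3r_{\max},2b_v+2\})$-approximation algorithm for Steiner networks. For forests this is the $(2,b_v+3)$ guarantee of Lau and Singh [14]. The cost is compared with the value lp of the cut relaxation (LP) in Section 2.

The known lower bound for forests is $b_v+2$. It comes from a cubic 3-edge-connected graph without a Hamiltonian path [13]. Lau and Zhou asked whether $(2,b_v+2)$ can be achieved, and exhibited an extreme point on which their method stops.

Our first result shows that degree $b+2$ is needed even when the fractional degrees are almost one half below $b$.

**Theorem 1** *Let $b\ge1$ be an integer and let $b-\frac12<\beta\le b$. There is a planar Steiner forest instance with costs in $\{0,1\}$, with bound $\beta$ on a set $W$ of vertices and no other bounds, such that (LP) is feasible and every Steiner forest of cost at most $2\,\mathrm{lp}$ has degree at least $b+2$ at some vertex of $W$.*

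Thus, for real bounds, no additive violation below $5/2$ is possible at cost $2\,\mathrm{lp}$. Our main result is that the value $b+2$ in Theorem 1 is exact.

**Theorem 2** *Let $x$ be a feasible solution to (LP) for a Steiner forest instance. There is a random Steiner forest $H$ with $\Pr[e\in H]\le2x_e$ for all $e$, which always satisfies $d_H(v)\le\lceil b_v\rceil+2$ for all $v$. In particular, some Steiner forest with these degrees costs at most $2\,\mathrm{lp}$.*

**Theorem 3** *For integer bounds, the minimum bounded degree Steiner forest problem has a $(2,b_v+2)$-approximation algorithm whose running time is $n^{O(\log n)}$ times a polynomial in the input size.*

So, relative to (LP) and for integer bounds, the violation for forests in [14,15] can be lowered by exactly one. This answers the question in [15] except for the running time, which we have not been able to make polynomial. We also do not know whether Theorem 2 is tight for bounds with fractional part in $(0,\frac12]$.

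For networks, Lau and Singh [14] showed a gap of $\Omega(r_{\max})$, using a complete bipartite graph that forces a violation of $r_{\max}/2$. Chaining copies of their graph doubles this.

**Theorem 4** *For every $r\ge1$ there is a Steiner network instance with $r_{\max}=r$ and integer bounds such that (LP) is feasible, but every Steiner network $H$ has a vertex with $d_H(v)\ge b_v+r$.*

### 1.1 Related Work

Iterative rounding is due to Jain [11]. It was extended to degree bounds in [13], and Louis and Vishnoi [16] obtained the $(2,2b_v+2)$ guarantee. A violation of one is possible for Steiner trees without costs [5], and for spanning trees at optimal cost [17]. Neither result is relative to (LP). Without degree bounds, Steiner forest can be approximated within a factor below two of the integral optimum [1,8].

Our counting combines Jain's token argument with the counting used for spanning trees and matroids in [17,2,12]. The constraints in Section 4 are modelled on the Steiner tree formulations with vertex variables surveyed in [6].

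## 2 Technical Overview

### 2.1 Iterative Rounding and Relaxation

A vertex set is *active* if it contains exactly one vertex of some pair. The relaxation is

$$\text{(LP)}\qquad \min\ c\cdot x\quad\text{s.t.}\quad x(\delta(S))\ge1\ \ (S\text{ active}),\qquad x(\delta(v))\le b_v,\qquad x\ge0 .$$

For networks, the right side of a cut constraint is the largest requirement across the cut.

Picking an edge with $x_e=\frac12$ loses half a unit of degree at each endpoint. We avoid this loss by working with $y=2x$ and gradually replacing cut constraints by spanning tree constraints. A vertex that enters a spanning tree constraint has its load reduced from $2b_v$ to $b_v+1$. Iterative relaxation then loses only one more unit.

### 2.2 Analysis

The difficulty comes from inactive sets, which other pairs may use as relays. A relay contributes an extra tight constraint, and the counting argument needs two tokens to pay for it.

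These tokens can be missing when the relay consists of two sets joined by an edge with $y_e\ge1$. But then the other edges leaving either set have total value at most one. We replace such a set by one vertex at which at most two of those edges may be used, and solve the outside first. The possible outcomes are handed to the inside as new variables. Each outcome has at most two ends, so it can be counted like an edge.

## 3 Hard Examples

### 3.1 Proof of Theorem 1

Let $\gamma=\beta-b+\frac12\in(0,\frac12]$ and take an integer $k>3/\gamma$. Arrange vertices $s_1,\dots,s_k$ in a ring. Between consecutive vertices $s,s'$ place a gadget with new vertices $u,u',w,w'$ and the following edges.

| edges | cost | $2x_e$ |
|---|---|---|
| $su,\ su',\ ws',\ w's'$ | 1 | $1/2$ |
| $uu'$ | 1 | $1-\gamma$ |
| $uw,\ u'w'$ | 0 | $1/2+\gamma$ |
| $ww'$ | 0 | $\gamma$ |

All vertices of types $s,u,u'$ must be connected to each other. Let $W$ consist of the vertices of types $w,w'$. Attach $b-1$ leaves to each vertex of $W$ by edges with cost 0 and $x_e=1$, and pair each leaf with its neighbor. Then $x(\delta(w))=\beta$.

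The capacities $2x$ carry the paths $uws'$ and $u'w's'$ with value $\frac12$ each, together with the path $uww'u'$ with value $\gamma$. Replace these paths by edges. Each gadget then has four edges of value $\frac12$ and the edge $uu'$ of value 1.

A cut that splits the ring vertices has value at least 1 in each of two gadgets. The sets $\{u\}$, $\{u'\}$ and $\{u,u'\}$ have cut value 2. Hence $x$ is feasible, and $2\,\mathrm{lp}\le k(3-\gamma)$.

Now take a Steiner forest with degree at most $b+1$ on $W$. All gadgets but at most one connect $s$ to $s'$ internally, and therefore connect $s,u,u',s'$ internally. Such a gadget uses an edge of cost 1 at $s$ and another at $s'$. If it used no third edge of cost 1, then the path from $u$ to $u'$ would be $uww'u'$, and the edge at $s'$ would give $w$ or $w'$ degree $b+2$. So the cost is at least $3(k-1)>k(3-\gamma)$. □

### 3.2 Proof of Theorem 4

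Take hubs $v_0,\dots,v_r$. For each two consecutive hubs, add $2r$ vertices adjacent to both. The requirement is $r$ between hubs and 1 between all other pairs. The two end hubs have bound $r$, and all other vertices have bound $2r$. Then $x\equiv\frac12$ is feasible.

Between consecutive hubs, a Steiner network uses an edge at each of the $2r$ vertices, and both edges at $r$ of them. So the hub degrees sum to at least $3r^2$, while their bounds sum to $2r^2$. Some hub exceeds its bound by at least $r^2/(r+1)>r-1$. □

## 4 Algorithm and Analysis

We prove Theorem 2 for a larger class of instances, which is closed under the steps of the algorithm.

### 4.1 Configurations

A *configuration* has a vertex set $V$, a set of pairs, and the following data.

**Boxes.** There is a laminar family of *boxes*, including the *root* $V$. Every other box is active. The *members* of a box $S$ are the maximal boxes properly inside $S$ and the vertices of $S$ lying in none of them. They form the set $M_S$. Each vertex member is either *core* or *loose*, and the set $K_S$ of core members is nonempty. The remaining members, namely loose vertices and boxes, are the *pieces* of $S$. A set of members is active if its union is.

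**Edges.** Each edge is *owned* by a box and has at most two *ends*, located at vertices of that box. There are three kinds of edges.

- A *link* has two ends, in different members of its owner.
- A *stub* has one end. Stubs only preserve fractional degrees and are never bought.
- A *request* is owned by the root and has zero, one or two ends.

**Bounds.** Each end is *counted* or *free*, and $\Gamma(v)$ is the set of counted ends at $v$. The vertices of a set $W$ have integer bounds $b_v$. A vertex of $W$ with a free end must be core and have $b_v\le0$.

Each edge has a variable $y_e\ge0$, and an end has the value of its edge. For $U\subseteq M_S$, let $E(U)$ be the set of links of $S$ with both ends in members of $U$. Let $\partial U$ be the set of ends in members of $U$ whose edges are owned by $S$ or a larger box and are not in $E(U)$. We write $\partial P$ for $\partial\{P\}$. Define

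$$h(U)=|U\cap K_S|+\tfrac12\sum_{P\in U-K_S}y(\partial P)-y(E(U)).$$

We call $y$ *feasible* if it satisfies the following constraints.

1. *Set constraints:* in each box $S$ we have $h(M_S)=1$, and $h(U)\ge1$ whenever $U\subseteq M_S$ meets $K_S$ or is active.
2. *Box equations:* $y(\partial B)=2$ for each non-root box $B$. The equation of the root says that the values of the requests sum to 1.
3. *Degree constraints:* for $v\in W$, we have $y(\Gamma(v))\le b_v+1$ if $v$ is core, and $y(\Gamma(v))\le2b_v$ if $v$ is loose.

Counting ends gives

$$2h(U)=y(\partial U)+\sum_{v\in U\cap K_S}\bigl(2-y(\partial v)\bigr).\tag{1}$$

So $2h$ is a cut function plus a modular function. In particular $h$ is submodular, and $h(X)+h(Y)\ge h(X-Y)+h(Y-X)$ whenever $X\cap Y$ contains no core vertex. For a set $R$ of pieces, $h(R)=y(\partial R)/2$. For disjoint sets, $h(X\cup Y)=h(X)+h(Y)-y(X,Y)$, where $y(X,Y)$ is the value of the links between them.

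A set $U$ is *tight* if it meets the core and $h(U)=1$. It is *deficient* if $h(U)<1$. A deficient set is inactive and consists of pieces.

**Lemma 1** *Let $X$ be tight and let $R$ be a set of pieces of the same box. If $R\cap X=\emptyset$, then $y(R,X)\le h(R)$. If $R\subseteq X$, then the ends in $\partial R$ whose edges are not in $E(X)$ have total value at most $h(R)$.*

*Proof* The first claim is the constraint $h(X\cup R)\ge1$. For the second, $h(X-R)\ge1=h(X)$ gives $y(R,X-R)\ge h(R)$, while $y(\partial R)=2h(R)$. □

A *solution* $(F,D)$ consists of a set $F$ of links and one request $D$. Their ends are called *used*. We require that:

- $F$ connects every pair;
- the core of the root and the ends of $D$ lie in one component of $F$;
- each $v\in W$ has at most $b_v+2$ used counted ends.

A *rounding* of $y$ is a random solution that contains each link $e$ with probability at most $y_e$, and chooses each request $D$ with probability exactly $y_D$.

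**Lemma 2** *Every feasible $y$ has a rounding.*

To deduce Theorem 2, round the bounds up and add an isolated vertex. Let the root be the only box, with the new vertex as its core. The edges of $G$ are links with counted ends and $y=2x$. Add one request with no ends and value 1. This $y$ is feasible, and we take a spanning forest of $F$ in its rounding.

### 4.2 The Algorithm

An edge or an end is *heavy* if its value is at least 1.

**Algorithm 1: Rounding a configuration**

1. Find a convex combination of extreme points that is coordinatewise at most $y$, and replace $y$ by a random one of them according to its weight.
2. Apply the first possible step below, in any box, and recurse.
   - (a) Delete an edge of value 0, a stub ending at a core vertex of its owner, or a loose vertex without ends; or remove from $W$ a vertex with $|\Gamma(v)|\le b_v+2$.
   - (b) *Absorb* a piece that lies in no deficient set.
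   - (c) *Enclose* in a new box an active set $U$ of pieces with $h(U)=1$, unless $U$ is a single box.
   - (d) If a heavy link joins two pieces and one of them has at least two vertices, *cut out* that piece.
   - (e) If a heavy link between two pieces has a parallel link, *merge* the parallel link into it.
   - (f) *Contract* a heavy link between two pieces if neither endpoint is in $W$.
3. If no step applies, return all links and the request.

The operations are defined in Section 5. We order configurations lexicographically by

$$\Bigl(|V|,\ \#\text{loose vertices},\ \#\text{boxes},\ -\sum_B|B|,\ |W|+\#\text{edges}\Bigr).\tag{2}$$

**Lemma 3** *If Step 2 applies to $y$, and Lemma 2 holds for all smaller configurations, then $y$ has a rounding.*

**Lemma 4** *If $y$ is an extreme point and Step 2 does not apply, then the root has no pieces, there is one request, and every link has value 1.*

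In the situation of Lemma 4, the set constraints say that the links form a spanning tree, so Step 3 returns a rounding. Step 1 is possible because the feasible region is a polyhedron in the nonnegative orthant. It preserves the expected value of each request, since these values sum to 1. So Lemma 2 follows by induction.

## 5 Proof of Lemma 3

In each case we construct smaller configurations with feasible points. Except in (d) and (f), a rounding of the new point is also a rounding of $y$. Step (a) is immediate.

**Absorbing a loose vertex $v$ of $S$.** Put $m(P)=h(\{P\})$ for members $P\ne v$, and $m(v)=h(\{v\})-1$. As $v$ is in no deficient set, $y(E(U))\le m(U)$ for all $U\subseteq M_S$, with equality for $M_S$. By the max-flow min-cut theorem, the value of each link of $S$ can be divided between its two members so that each $P$ receives exactly $m(P)$. This is the fractional form of Hakimi's orientation theorem [9].

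For each link of $S$ at $v$, subtract the share of $v$ from its value. Add a stub owned by $S$, with this share as its value, whose end is a copy of the other end of the link. Then make $v$ core.

The values $y(\partial P)$ of the other members are unchanged, and so are the constraints of all other boxes. If $v\in U$, the remaining value of $E(U)$ is at most $m(U-v)$, with equality for $M_S$. This gives the set constraints. The new load of $v$ is one more than half its old load, so it is at most $b_v+1$ if $v\in W$.

**Absorbing a box $B$ of $S$.** Remove $B$ from the family and pass its members and edges to $S$. Core vertices stay core. Since $h(M_B)=1=y(\partial B)/2$, the new function $h$ agrees with the old ones on subsets of $M_B$ and on sets that do not split $M_B$.

Let $U$ meet the new core or be active. If $U$ meets $K_B$, then

$$h(U)\ge h(U\cap M_B)+h(U\cup M_B)-1\ge1,$$

because $B$ was in no deficient set.

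Otherwise let $R=U\cap M_B$ and $X=U-R$. Lemma 1, applied in $B$, gives $y(R,X)\le h(R)$. Also $y(R,X)\le y(M_B,X)\le h(X)$, because $h(M_B\cup X)\ge1$. Hence $h(U)\ge\max\{h(R),h(X)\}$. This is at least 1, since $X$ meets the core or one of $R,X$ is active.

**Enclosing $U$.** Create a box with member set $U$ that owns $E(U)$. Its box equation holds since $h(U)=1$, and all set constraints are inherited. Some member $P\in U$ contains a vertex paired with a vertex outside the new box. Every subset of $U$ containing $P$ is active. So we can absorb $P$ into the new box as above, which makes its core nonempty.

**Cutting out a box $A$.** Let $e$ be the heavy link and let $k$ be its endpoint in $A$. As (b) does not apply, every piece of $A$ lies in a deficient set. By Lemma 1 with $X=M_A$, the vertex $k$ is therefore in $K_A$.

Call the other ends in $\partial A$ *ports*. The *type* of a port records its vertex and whether it is counted. Let $\lambda_\tau>0$ be the total value of the ports of type $\tau$, so that $\sum_\tau\lambda_\tau=2-y_e\le1$.

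The *outer configuration* is obtained by deleting the edges owned within $A$ and shrinking $A$ to a box with one core vertex $a$. Here and below, pairs follow their vertices, and trivial pairs are discarded. The end of $e$ at $a$ is free and the ports are counted. We put $a$ in $W$ with $b_a=0$. The restriction of $y$ is feasible.

An outer solution $\omega$ uses at most two ports. Let $D_\omega$ be the multiset of their original types. We identify a multiset with its vector of multiplicities.

The *inner configuration* has root $A$ and keeps the boxes and edges within $A$. A pair with just one vertex $s$ in $A$ becomes $\{s,k\}$. If $k\in W$ and the end of $e$ at $k$ was counted, we decrease $b_k$ by one. The requests are the multisets of at most two types, with the corresponding ends. The root also gets one stub for each type.

Call a distribution $p$ on these requests *admissible* if $\sum_Dp_DD\le\lambda$. Given such a $p$, set $y_D=p_D$ and let the stubs make up the difference from $\lambda$. The total value of each type is then as before, and the load on $k$ falls by $y_e\ge1$ if $b_k$ was decreased. A set avoiding $k$ is active exactly when it was before. So the inner point is feasible.

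Take a rounding $\omega$ of the outer point. The distribution $p$ of $D_\omega$ is admissible. Take a rounding of the corresponding inner point, and condition it on choosing the request $D_\omega$. Averaged over $\omega$, this conditioning leaves its distribution unchanged. Return the union of the two link sets together with the outer request.

The inner links connect $k$ to every used port and to every vertex paired with a vertex outside $A$. So all connections of $\omega$ through $a$ are preserved. The inner degree bounds account for the used ports and for $e$. Thus we obtain a rounding of $y$.

**Merging.** Both pieces are single vertices, since (d) does not apply. Delete the parallel link and add its value to the heavy link $e$.

A load can increase only at a vertex $v\in W$ where $e$ is counted and the other link is free. But then $b_v\le0$, so the end of $e$ is the only counted end at $v$, and (a) would have applied. So the new point is feasible. The bound $\Pr[e\in F]\le y_e$ holds for the old value because it is at least 1.

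**Contracting.** Both pieces are single vertices, and by (a) a box with one vertex owns no edges. Delete $e$ and replace the two pieces by one loose vertex outside $W$. By (1), the remaining constraints are inherited. Add $e$ to the rounding of the new point, which is allowed as $y_e\ge1$. □

## 6 Proof of Lemma 4

Since no step applies, we have the following facts.

1. All values are positive. Each $v\in W$ has $|\Gamma(v)|\ge b_v+3$. Feasibility gives $b_v\ge-1$, so $\Gamma(v)\neq\emptyset$, and hence $b_v\ge0$.
2. Every piece lies in a deficient set. By Lemma 1, a heavy end in $\partial P$, for a piece $P$, therefore belongs to a link between two pieces of the same box.
3. Such a link joins two pieces with one vertex each, has no parallel link, and has an endpoint in $W$.

A *row* is the coefficient vector of a constraint that holds with equality. As $y$ is a positive extreme point, the rows of the constraints in Section 4.1 have rank equal to the number of edges. By (c), a set constraint for an active set of pieces can hold with equality only for a single box. Its row is then a multiple of the row of the box equation.

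Let $X,Y$ be tight sets of a box $S$. If $X\cap Y$ meets the core, then $X\cap Y$ and $X\cup Y$ are tight. Otherwise $X-Y$ and $Y-X$ are tight. In both cases the two new rows have the same sum as the old ones, because the difference is a nonnegative linear form vanishing at $y>0$. By the standard uncrossing argument [11], the rows of a maximal laminar family $\mathcal L_S$ of tight sets span the rows of all tight sets of $S$.

The leaves of $\mathcal L_S$ are the single core vertices, and their rows are zero. At most $|K_S|-1$ sets have two or more children. We call their rows *branching rows*. A set $Y$ with exactly one child $X$ gives a *chain row*. The sets $Y-X$ consist of pieces and are pairwise disjoint.

We give two tokens to each edge and pay two tokens for each row of a spanning collection. Any token left over is a contradiction.

**Initial token assignment rule:** Each end gives one token to its vertex. An edge with fewer than two ends gives its other tokens to its owner. A box collects the tokens of its core vertices. It sets aside $2(|K_S|-1)$ tokens for its branching rows, and pays for its box equation and the degree rows of its core. A loose vertex pays for its own degree row, if it has one. What remains is the *surplus* of the box or vertex. The chain rows will be paid from the surplus of the pieces.

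### 6.1 The Surplus of a Box

First let $S$ be the root, or a box with no heavy end in $\partial S$. Every end at $K_S$ has value at most 1. For a link between core vertices $u,v$, this follows from $h(\{u,v\})\ge1$. An edge of value 1 at $K_S$ is either the only link between two core vertices or the only request. In both cases its unit vector is a row of $S$, up to sign.

Let $T$ be the set of core vertices of $S$ whose degree constraints hold with equality. For $v\in T$ we have $|\Gamma(v)|-y(\Gamma(v))\ge2$. Let $g\ge0$ be the sum of $1-y_e$ over the ends at $K_S$ outside $\bigcup_{v\in T}\Gamma(v)$. Applying (1) to $M_S$, the number of ends at $K_S$ is at least

$$2(|K_S|-1)+y(\partial M_S)+2|T|+g.\tag{3}$$

If $g=0$, then (1) also gives a dependency:

> (∗) The vector of $y(\partial M_S)$ equals the sum of the degree rows of $T$, modulo the row of $M_S$ and the unit vectors just described.

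*Non-root boxes with no heavy end in $\partial S$.* Here $y(\partial M_S)\ge2$. By (3), the surplus is at least $g$ plus the number of stubs of $S$. If it is zero, then $g=0$ and $\partial M_S=\partial S$. By (∗) the box equation is redundant, and we do not pay for it. Since the surplus is an integer, in every case it is now at least 1.

*The root.* Write $|D|$ for the number of ends of a request. The requests contribute $\sum_Dy_D|D|$ to (3), and give $\sum_D(2-|D|)$ tokens directly. The total is $2+\sum_D(2-|D|)(1-y_D)$. So the surplus is nonnegative. It is zero only if $g=0$, the root owns no stubs, and either there is one request or all requests have two ends.

*Boxes with a heavy end.* Such a box is a single vertex $v$. If $v$ has no free end, then a degree row at $v$ would equal the row of the box equation, and we do not pay for it.

Call $v$ *pinned* if it has both a degree row and a free end. Then $b_v=0$, and $v$ has at least three counted ends, of total value 1. So the heavy end is the only free end, and its value is exactly 1. A pinned box has surplus $|\partial v|-4\ge0$. Any other box with a heavy end has surplus $|\partial v|-2$.

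The latter is negative only if $v$ has a single end, of value 2. Then $v\notin W$, so its neighbor $u$ is in $W$. The vertex $u$ has other ends, so $y(\partial u)>2$ and $u$ is loose. We move one token from $u$ to $v$.

*Loose vertices.* A loose vertex $u\in W$ has at least $b_u+3$ ends, of total value at most $2b_u$. At most $b_u-1$ of them have value 2, so $u$ keeps a surplus of at least 2. A loose vertex $u\notin W$ has surplus $|\partial u|\ge1$.

Now every piece has nonnegative surplus. The next lemma pays for the chain rows.

**Lemma 5** *Let $X\subsetneq Y$ be tight sets such that $Z=Y-X$ consists of pieces. Then the total surplus of $Z$ is at least 2.*

We first finish the proof of Lemma 4. All rows are now paid for, so the root has surplus zero. Hence the vector of $y(\partial M_V)$ is a multiple of the row of the root equation. If $T\ne\emptyset$ at the root, then (∗) makes one degree row redundant, and tokens are left over. So $T=\emptyset$, and every end at $K_V$ has value 1.

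In particular, no link joins $K_V$ to the set $Z$ of all pieces of the root. Then $1=h(K_V)+h(Z)$, so $K_V$ is tight and $\partial Z=\emptyset$. All ends of requests are thus at $K_V$ and have value 1, so there is only one request.

Every tight set $U$ of the root has $\partial(U\cap Z)=\emptyset$. So its row is spanned by the unit vectors of the $|K_V|-1$ links on the core, and the tokens set aside by the root pay for these. If $Z\ne\emptyset$, its surplus is left over, and it is positive by Lemma 5. Hence $Z=\emptyset$. □

### 6.2 Proof of Lemma 5

We first show that each $P\in Z$ lies in a deficient subset of $Z$. Let $R\ni P$ be deficient. Submodularity and $h(R\cup Y)\ge1=h(Y)$ show that $R'=R\cap Y$ is deficient. Then

$$h(R'-X)\le h(R')+h(X)-h(X-R')\le h(R')<1 .$$

By Lemma 1, for any $R\subseteq Z$, an end in $\partial R$ whose edge is not in $E(Z)$ has value at most $h(R)$. So every heavy link at a piece of $Z$ belongs to $E(Z)$.

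*Case 1: $Z$ contains a loose vertex $v$.* We are done unless $v$ has a single end. That end has value $2h(\{v\})>h(\{v\})$, so it belongs to a link to another piece $P\in Z$. If $P$ is loose, then $v$ and $P$ supply two tokens.

If $P$ is a box, then $h(\{v\})\le1$, and so $v$ is inactive by (c). Then $\{v,P\}$ is active and $h(\{v,P\})=1-h(\{v\})<1$, a contradiction.

*Case 2: $Z$ consists of boxes.* Suppose that a heavy link $e$ joins the boxes $\{u\}$ and $\{v\}$. The set of these two boxes has $h=2-y_e\le1$, so it is inactive by (c). Both boxes are active, so $u$ and $v$ are paired with each other and with no other vertex. Hence the heavy links form a matching on $Z$.

Consider a matched pair with $u\in W$. We claim that $u$ has at least three ends besides that of $e$. If all ends at $u$ are counted, then $2\le b_u+1$, so $u$ has at least four ends. Otherwise $b_u=0$, and $u$ has at least three counted ends, none of them heavy. This proves the claim.

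It follows that $y_e<2$, so $v$ has a second end.

- If neither vertex is pinned, the pair has surplus at least $(4-2)+(2-2)=2$.
- If exactly one is pinned, then $y_e=1$. The other vertex has at least two further ends, as they have total value 1 and are not heavy. The pair has surplus at least 1.
- If both are pinned, then $y(\partial u)-y(\Gamma(u))$ and $y(\partial v)-y(\Gamma(v))$ are the same linear form $y_e$. We do not pay for one of the two degree rows, and the pair has surplus at least 2.

Thus $Z$ is partitioned into unmatched boxes and matched pairs, each with surplus at least 1. A part with surplus exactly 1 is a single box or a pair with $y_e=1$, so it has no nonempty deficient subset. Since $Z$ has one, $Z$ is not a single such part. □

## 7 Proof of Theorem 3

Let $N$ be the number of vertices of the initial configuration, let $\varepsilon=1/(4N^2)$, and let $\rho_t=(1+\varepsilon)^{\max\{t-2,0\}}$. We allow nonnegative costs on links and arbitrary rational costs on requests. Stubs cost nothing.

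For a configuration with $t$ vertices, let $C$ be the minimum of $c\cdot y$ over feasible $y$. We compute a solution with

$$c(F)/\rho_t+c_D\le C.\tag{4}$$

For the initial configuration, this gives cost at most $(2+1/N)\,\mathrm{lp}$. Run the procedure once for each edge, with the cost of that edge set to zero, and keep the cheapest result. For the most expensive edge $e$ of an optimal forest, the cost is at most $c_e+(2+1/N)(\mathrm{opt}-c_e)\le2\,\mathrm{opt}$.

The set constraints can be separated by minimum cut computations, using (1). The same computations find the steps (b) and (c). So an optimal extreme point $y$ and the next step can be found in polynomial time [7].

To keep the numbers short, we use a theorem of Frank and Tardos [4]. Given $c\in\mathbb Q^d$ and $M$, it finds in polynomial time an integer vector with $\mathrm{poly}(d,\log M)$ bits whose inner product with $z$ has the same sign as $c\cdot z$, for all integer $z$ with $\|z\|_1<M$. Inequality (4) is a family of such sign conditions, one for each extreme point. So at each step we may assume that the costs are integers with $\mathrm{poly}(N)$ bits.

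In steps (a)–(c) we keep the costs. In (e) and (f) we pay $c_e\le c_ey_e$ for the heavy link, and treat it as having cost zero afterwards. These steps preserve (4).

For (d), write $c\cdot y=C_{\rm in}+C_{\rm out}$, where $C_{\rm in}$ comes from the links within $A$. The factors of the two configurations satisfy $\rho_t=(1+\varepsilon)\rho_{\rm in}\rho_{\rm out}$. For an outer solution $\omega=(F,D)$, put $\mathrm{val}(\omega)=c(F)/\rho_{\rm out}+c_D$.

Given prices $\pi\ge0$ on the types, add to the cost of each outer link and request the prices of its ports. One recursive call then returns $\omega$ with

$$\mathrm{val}(\omega)+\pi\cdot D_\omega/\rho_{\rm out}\le C_{\rm out}+\pi\cdot\lambda.\tag{5}$$

### 7.1 The Case $|A|\le t/2$

For each inner request $D$ we maintain an inner solution that chooses $D$. Let $u_D$ be the cost of its links. To find a first one, recurse with cost $-1$ on $D$ and zero elsewhere. The optimum is negative, because some admissible $p$ has $p_D>0$.

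Let $\kappa=(1+\varepsilon)\rho_{\rm in}$. Give the inner links their costs, and give each request $D$ the cost $-u_D/\kappa$. While the inner optimum is negative, recurse. By (4) we obtain $(F,D)$ with $c(F)<u_D/(1+\varepsilon)$, and we update the solution for $D$. This happens $\mathrm{poly}(N)$ times.

At the end, $\sum_Dp_Du_D/\kappa\le C_{\rm in}$ for every admissible $p$. By LP duality we find $\pi\ge0$ and $\pi_0$ with

$$u_D/\kappa\le\pi_0+\pi\cdot D\ \text{ for all }D,\qquad \pi_0+\pi\cdot\lambda\le C_{\rm in}.$$

The empty request shows that $\pi_0\ge0$. Obtain $\omega$ from (5) and combine it with the stored solution for $D_\omega$. The left side of (4) is at most $\mathrm{val}(\omega)+\pi_0+\pi\cdot D_\omega/\rho_{\rm out}\le C$.

### 7.2 The Case $|A|>t/2$

We use the decomposition method of Carr and Vempala [3] (see also [10]). The quantities compared with $C_{\rm out}$ and $C$ below are rationals with $\mathrm{poly}(N)$ bits. Fix $\eta=2^{-\mathrm{poly}(N)}$ smaller than any nonzero difference between them.

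Consider the system in $\pi\ge0$ that requires

$$\mathrm{val}(\omega)+\pi\cdot(D_\omega/\rho_{\rm out}-\lambda)\ge C_{\rm out}+\eta$$

for all outer solutions $\omega$. By (5), a recursive call finds a violated inequality for any $\pi\ge0$. The ellipsoid method [7] therefore produces an infeasible subsystem of polynomial size. LP duality gives a distribution on its outer solutions with $\mathbb E[\mathrm{val}(\omega)]\le C_{\rm out}$ and $\mathbb E[D_\omega]\le\rho_{\rm out}\lambda$.

In the inner configuration, keep only the requests that occur as $D_\omega$ for these solutions. Give each of them the least corresponding value $\mathrm{val}(\omega)$ as its cost. Add a dummy request with no ends and cost $C+\eta$, and divide the link costs by $\rho_{\rm out}$.

Scale the distribution by $1/\rho_{\rm out}$ and put the remaining mass on the dummy. This is admissible, so the inner optimum is at most

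$$C/\rho_{\rm out}+(1-1/\rho_{\rm out})(C+\eta)<C+\eta .$$

One recursive call thus returns a solution that does not choose the dummy. Combine it with the outer solution that defines the cost of its request. The left side of (4) is less than $C+\eta$, and hence at most $C$.

### 7.3 Running Time

Along any branch of the recursion no links are created, at most $N$ boxes are cut out, and at most $2N$ loose vertices are absorbed. So the number of edges stays polynomial in $N$. Every coordinate of (2) is then polynomially bounded, and so is the number of steps on a branch.

Each step continues with one smaller configuration. In addition, step (d) makes $\mathrm{poly}(N)$ calls on configurations with at most $(t+1)/2$ vertices. These additional calls are nested $O(\log N)$ deep, which gives the claimed running time. □
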